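# A short proof of the random matrix equivalent for inner product kernel spectral clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tiomoko Ali, Kammoun and Couillet showed that the normalized Laplacian of an inner product kernel matrix is asymptotically equivalent, in operator norm, to a spiked Gram matrix. Their setting is a Gaussian mixture with dimension proportional to the sample size, bounded covariances with a common limiting normalized trace, and bounded differences of means. We give a short, self-contained proof. Once clipped near the origin, the nonlinear part of the kernel has a vanishing Lipschitz constant, and this one estimate disposes of the class means, the centering of the data and the random fluctuations. We need two continuous derivatives of the kernel function near zero instead of three, together with continuity at the limit of the diagonal entries, a condition left implicit in the original statement. We also prove the companion theorem, which locates isolated eigenvalues away from the bulk.

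***Index Terms*—** Spectral clustering, inner product kernels, concentration of measure, spiked random matrices.

## I. INTRODUCTION

Kernel spectral clustering groups data vectors by means of a few eigenvectors of $D^{-1/2}KD^{-1/2}$, where $K$ collects pairwise similarities and $D$ is the degree matrix. For inner product kernels and high dimensional Gaussian mixtures, the main theorem of [1] replaces this matrix by a Gram matrix plus a perturbation of bounded rank. The rest of the analysis in [1] is built on this replacement.

The proof outlined in [1] follows the treatment of distance kernels in [2]. The entries of the Laplacian are Taylor expanded and the resulting matrices are sorted by size. The method goes back to El Karoui [3], and its delicate point is the matrix of squared inner products, whose fluctuations vanish in operator norm but not in Frobenius norm. In [3] they are controlled by a case analysis of the trace of a fourth power. Kaushik, Romberg and Muthukumar [4] recently replaced such computations by decoupling, the noncommutative Khintchine inequality and estimates on an auxiliary correlation kernel. This is the simplest earlier approach we know of. The results of [3, 4] allow non-Gaussian data, but they concern identically distributed vectors and hold in probability or in expectation. The class structure, the empirical centering, the degree normalization and almost sure convergence all require further work.

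In this article the squared inner products are never isolated as a random matrix. We clip the whole nonlinear part of the kernel at level $n^{-1/4}$, so that it becomes an $O(n^{-1/4})$-Lipschitz function of the data matrix on operator norm balls. Means and centering move the data matrix by $O(1)$ in Frobenius norm, so they do not affect this part. Scalar Gaussian concentration then replaces it by its expectation. Finally, an exact identity handles the normalization without a term-by-term expansion of $D^{-1/2}$. The complete proof is Section III.

Combining Gaussian concentration with a net is classical. It was applied to kernel matrices, in a different scaling, by Deshpande and Montanari [5] and by Fan and Montanari [6]. The latter control in this way a remainder with small derivative, and treat the polynomial part by moments. Concentration of measure is also used for kernel clustering in [7, 8]. Our contribution is the observation that, after clipping, this tool accounts for the entire nonlinearity in the model of [1].

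Section IV proves the theorem of [1] on isolated eigenvalues by writing down approximate eigenvectors. We do not revisit the two-class eigenvector formulas of [1, Section III].

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. For vectors and matrices, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|$, and hold almost surely when the quantities are random. The letter $\kappa$ denotes a constant that is independent of $n$ and may change from line to line. We write $\mathbb C^+=\{z:\Im z>0\}$.

## II. MODEL AND MAIN RESULTS

Fix the number $k$ of classes. Index $i\in\{1,\dots,n\}$ belongs to class $a(i)$, and class $a$ has $n_a$ members. The data are
$$x_i=\mu_{a(i)}+\sqrt p\,w_i\in\mathbb R^p,$$
with independent $w_i\sim\mathcal N(0,p^{-1}C_{a(i)})$.

**Assumption 1** (Growth rate). *As $n\to\infty$, $p/n\to c_0\in(0,\infty)$ and $n_a/n\to c_a>0$. For every class $a$:*

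1. *$\mu_a^\circ=\mu_a-\sum_{b=1}^k c_b\mu_b$ has bounded norm;*
2. *$\|C_a\|\le\sigma^2$ for a constant $\sigma$;*
3. *$p^{-1}\operatorname{tr}C_a\to\tau>0$.*

Item 3 follows from the conditions of [1], where the traces are also required to differ by $O(\sqrt p)$. With $C_a^\circ=C_a-\sum_{b=1}^kc_bC_b$, set
$$M=[\mu_1^\circ,\dots,\mu_k^\circ],\qquad T=\Big\{\tfrac1p\operatorname{tr}C_a^\circ C_b^\circ\Big\}_{a,b=1}^k,\qquad W=[w_1,\dots,w_n],$$
$$U=J/\sqrt p,\qquad P=I_n-\tfrac1n1_n1_n^{\mathsf T},$$
where the columns of $J\in\mathbb R^{n\times k}$ are the class indicators. Let $y_i=p^{-1/2}(x_i-\frac1n\sum_jx_j)$, and define
$$K=\{f(y_i^{\mathsf T}y_j)\}_{i,j=1}^n,\qquad D=\operatorname{diag}(K1_n),$$
$$L'=n\left(D^{-1/2}KD^{-1/2}-\frac{D^{1/2}1_n1_n^{\mathsf T}D^{1/2}}{1_n^{\mathsf T}D1_n}\right).$$
The last factor $D^{1/2}$ is missing from the display in [1] by a misprint; compare [2, Eq. (6)].

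**Assumption 2** (Kernel function). *The function $f$ is twice continuously differentiable near $0$, with $f(0)>0$ and $f'(0)\ne0$, and is continuous at $\tau$.*

**Theorem 1** (Random matrix equivalent; [1, Theorem 1]). *Under Assumptions 1 and 2, set*
$$\beta=\frac{f''(0)}{2f'(0)},\qquad F(\tau)=\frac{f(\tau)-f(0)-\tau f'(0)}{f(0)},$$
$$V=[U,\ PW^{\mathsf T}M],\qquad B=\begin{bmatrix}M^{\mathsf T}M+\beta T&I_k\\ I_k&0\end{bmatrix},\qquad \mathcal L=PW^{\mathsf T}WP+VBV^{\mathsf T}.$$
*Then, almost surely, $L'$ is well defined for all large $n$ and*
$$\Big\|L'-\frac{f'(0)}{f(0)}\mathcal L-F(\tau)P\Big\|\to0.$$

Continuity at $\tau$ is not written in [1], but it cannot be omitted. Take $k=1$, $C_1=I_p$ and $f(t)=1+t$, and alter $f$ at the single point $\tau=1$. This changes $F(\tau)$ and almost surely leaves $L'$ unchanged, so the conclusion cannot hold for both functions.

The second result involves the solution $g_1(z),\dots,g_k(z)$, for $z\in\mathbb C^+$, of
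$$\frac1{c_0g_a(z)}=-z+\frac1p\operatorname{tr}C_aR_z,\qquad R_z=\Big(I_p+\sum_{b=1}^kc_bg_b(z)C_b\Big)^{-1}.\tag{1}$$
By [9, Proposition 3], there is a unique solution for which each $c_0g_a(z)=\int(t-z)^{-1}\nu_a(dt)$ is the Stieltjes transform of a probability measure on $[0,\infty)$. That proposition is stated with the ratios $p/n$ and $n_a/n$ in place of their limits. This makes no difference to its proof, and either convention may be used below.

The set $\mathcal S=\bigcup_a\operatorname{supp}\nu_a$ is the deterministic eigenvalue support of $PW^{\mathsf T}WP$, as in [2, Lemma 1]. We shall see that $R_z$, like the $g_a$, extends analytically to $\mathbb C\setminus\mathcal S$. Wherever $\sum_ac_ag_a(z)\neq0$, put
$$\Delta_z=\operatorname{diag}\{c_ag_a(z)\}_{a=1}^k,\qquad \Gamma_z=\Delta_z-\frac{\Delta_z1_k1_k^{\mathsf T}\Delta_z}{1_k^{\mathsf T}\Delta_z1_k},$$
$$G_z=I_k+(\beta T+M^{\mathsf T}R_zM)\Gamma_z .$$

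**Theorem 2** (Isolated eigenvalues; [1, Theorem 2]). *Under Assumptions 1 and 2, let $\rho=\rho_n$ be a deterministic real sequence whose distance to $\mathcal S$ is bounded away from zero. Suppose that $G_\rho$ is defined and $\dim\ker G_\rho=m\ge1$. Then, almost surely, $\mathcal L$ has $m$ eigenvalues equal to $\rho+o(1)$, and $L'$ has $m$ eigenvalues equal to $\frac{f'(0)}{f(0)}\rho+F(\tau)+o(1)$, counted with multiplicity.*

Here we read the multiplicity of the zero eigenvalue of $G_\rho$ in [1] as the dimension of its eigenspace.

## III. PROOF OF THE RANDOM MATRIX EQUIVALENT

We use one probabilistic lemma and one deterministic lemma.

**Lemma 1.** *Let $\Phi:\mathbb R^{p\times n}\to\mathbb R^{q\times q'}$ satisfy $\|\Phi(X)-\Phi(X')\|\le\ell\|X-X'\|_F$. For $t>0$,*
$$\mathbb P\big(\|\Phi(W)-\mathbb E\Phi(W)\|>\ell t\big)\le2\cdot9^{q+q'}e^{-pt^2/(8\sigma^2)}.$$
*In particular, there is a constant $r$ such that the bound is at most $2e^{-n}$ when $t=r$ and $q,q'\le n+p$.*

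*Proof.* A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2\lambda^2)}$ [10, Theorem 5.6]. For unit vectors $u,v$, this applies to $u^{\mathsf T}\Phi(W)v$ with $\lambda=\ell\sigma/\sqrt p$. The two unit spheres have $1/4$-nets of sizes at most $9^q$ and $9^{q'}$, and the norm of a matrix is at most twice the maximum of its bilinear form over these nets [11, Sections 4.2 and 4.4]. Take $s=\ell t/2$ and a union bound. ∎

**Lemma 2.** *Suppose that $K=\alpha1_n1_n^{\mathsf T}+A$, where $\alpha>0$ is constant and $A=O(1)$ is symmetric. Then the degrees are positive for large $n$, and $L'=\alpha^{-1}PAP+O(n^{-1/2})$.*

*Proof.* Let $d=K1_n=\alpha n1_n+A1_n$. Since $\|A1_n\|=O(\sqrt n)$,
$$D/n=\alpha I_n+O(n^{-1/2}),\qquad 1_n^{\mathsf T}d\sim\alpha n^2,\qquad \|Pd\|^2=O(n).$$
The symmetric matrix $S=K-dd^{\mathsf T}/(1_n^{\mathsf T}d)$ annihilates $1_n$. Hence
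$$S=PSP=PAP-\frac{(Pd)(Pd)^{\mathsf T}}{1_n^{\mathsf T}d}=PAP+O(n^{-1}).$$
The claim follows from $L'=(D/n)^{-1/2}S(D/n)^{-1/2}$. ∎

**Proof of Theorem 1.** Set $\varepsilon=n^{-1/4}$.

*Step 1: size of the inner products.* Lemma 1 for the identity map gives $\mathbb P(\|W\|>r)\le2e^{-n}$. By the Borel–Cantelli lemma, $\|W\|\le r$ for all large $n$. The centered data matrix is
$$Y=[y_1,\dots,y_n]=(W+MU^{\mathsf T})P.$$
Its columns satisfy
$$y_i-w_i=\frac1{\sqrt p}\Big(\mu_{a(i)}^\circ-\frac1n\sum_j\mu^\circ_{a(j)}\Big)-\frac1nW1_n=O(n^{-1/2})$$
uniformly in $i$. Consequently,
$$\|Y-W\|_F=O(1),\qquad \max_{i,j}|y_i^{\mathsf T}y_j-w_i^{\mathsf T}w_j|=O(n^{-1/2}).\tag{2}$$

By a singular value decomposition, $w_i^{\mathsf T}w_j-\mathbb Ew_i^{\mathsf T}w_j$ has the law of $p^{-1}\sum_{l\le p}s_l\gamma_l\gamma_l'$ if $i\ne j$, and of $p^{-1}\sum_{l\le p}s_l(\gamma_l^2-1)$ if $i=j$. Here $0\le s_l\le\sigma^2$, and the $\gamma_l,\gamma_l'$ are independent standard Gaussians. The summands are independent and centered, so the sixteenth moment is $O(n^{-8})$. By Markov's inequality, the probability that one of these $n^2$ variables exceeds $\varepsilon/2$ in modulus is $O(n^{-2})$. With (2), this gives, almost surely,
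$$\max_{i\ne j}|y_i^{\mathsf T}y_j|\le\varepsilon\ \text{ for large }n,\qquad \max_i\big|\|y_i\|^2-\tau\big|\to0.\tag{3}$$

*Step 2: clipping.* Let $h(t)=f(t)-f(0)-f'(0)t$. Define
$$h_\varepsilon(t)=h\big(\max\{-\varepsilon,\min\{t,\varepsilon\}\}\big),\qquad H(X)=\big\{h_\varepsilon\big((X^{\mathsf T}X)_{ij}\big)\big\}_{i,j=1}^n .$$
Since $h(0)=h'(0)=0$, the function $h_\varepsilon$ is $\kappa\varepsilon$-Lipschitz and bounded by $\kappa\varepsilon^2$. By (3) and continuity at $\tau$,
$$K=f(0)1_n1_n^{\mathsf T}+f'(0)Y^{\mathsf T}Y+H(Y)+h(\tau)I_n+o(1).\tag{4}$$
Indeed, for large $n$ the error is diagonal, with entries $h(\|y_i\|^2)-h(\tau)-h_\varepsilon(\|y_i\|^2)$. The key estimate is
$$\|H(X)-H(X')\|_F\le\kappa\varepsilon\|X^{\mathsf T}X-X'^{\mathsf T}X'\|_F\le\kappa\varepsilon\,(\|X\|+\|X'\|)\,\|X-X'\|_F.\tag{5}$$

*Step 3: the nonlinear part is asymptotically deterministic.* By (2) and (5), $H(Y)=H(W)+O(\varepsilon)$.

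Let $\Pi$ be the nearest point projection, in Frobenius norm, onto the convex set $\{X:\|X\|\le r\}$. It is $1$-Lipschitz, so by (5) Lemma 1 applies to $H\circ\Pi$ with $\ell=O(\varepsilon)$. Moreover, $\Pi(W)=W$ outside an event of probability at most $2e^{-n}$, and $\|H(X)\|\le\kappa n$ for all $X$. Thus $H(\Pi(W))=H(W)$ for large $n$, and their expectations differ by $O(ne^{-n})$. Therefore
$$H(Y)=\mathbb EH(W)+O(\varepsilon).\tag{6}$$

*Step 4: the expectation.* Let $\omega=\sup_{|s|\le\varepsilon}|f''(s)-f''(0)|$, which tends to zero. For all real $t$,
$$\big|h_\varepsilon(t)-\tfrac12f''(0)t^2\big|\le\omega t^2+\kappa|t|^3/\varepsilon .$$
The first term covers $|t|\le\varepsilon$ by Taylor's formula. The second covers $|t|>\varepsilon$, where the left side is at most $\kappa t^2$.

Put $\Sigma=\{p^{-1}\operatorname{tr}C_aC_b\}_{a,b=1}^k$. For $i\ne j$,
$$\mathbb E(w_i^{\mathsf T}w_j)^2=(U\Sigma U^{\mathsf T})_{ij}=O(n^{-1}),\qquad \mathbb E|w_i^{\mathsf T}w_j|^3=O(n^{-3/2}),$$
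the latter by Step 1. The off-diagonal entries of $\mathbb EH(W)-\frac12f''(0)U\Sigma U^{\mathsf T}$ are thus uniformly $O(\omega n^{-1}+n^{-5/4})=o(n^{-1})$, and its diagonal entries are $O(\varepsilon^2)$. Bounding the norm of this symmetric matrix by its largest absolute row sum gives
$$\mathbb EH(W)=\tfrac12f''(0)U\Sigma U^{\mathsf T}+o(1).\tag{7}$$

*Step 5: normalization.* By (4), (6) and (7), Lemma 2 applies with $\alpha=f(0)$ and
$$A=f'(0)\big(Y^{\mathsf T}Y+\beta U\Sigma U^{\mathsf T}\big)+h(\tau)I_n+o(1).$$
The difference $\Sigma-T$ has the form $u1_k^{\mathsf T}+1_ku^{\mathsf T}$, and $PU1_k=0$. Hence
$$L'=\frac{f'(0)}{f(0)}P\mathcal L_0P+F(\tau)P+o(1),\tag{8}$$
where
$$\mathcal L_0=(W+MU^{\mathsf T})^{\mathsf T}(W+MU^{\mathsf T})+\beta UTU^{\mathsf T}.$$
On the other hand, multiplying out $VBV^{\mathsf T}$ shows that
$$\mathcal L=(WP+MU^{\mathsf T})^{\mathsf T}(WP+MU^{\mathsf T})+\beta UTU^{\mathsf T}.$$
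Both $M$ and $T$ annihilate $c=(c_1,\dots,c_k)^{\mathsf T}$, and $U^{\mathsf T}1_n/\sqrt n\to c/\sqrt{c_0}$. So $MU^{\mathsf T}P=MU^{\mathsf T}+o(1)$ and $TU^{\mathsf T}P=TU^{\mathsf T}+o(1)$, which gives
$$P\mathcal L_0P=\mathcal L+o(1).\tag{9}$$
Equations (8) and (9) prove the theorem. ∎

## IV. PROOF OF THE ISOLATED EIGENVALUE THEOREM

We first record the regularity of the deterministic quantities.

**Lemma 3.** *The set $\mathcal S$ is bounded uniformly in $n$, and $\|R_z\|\le|z|/\Im z$ on $\mathbb C^+$. Moreover,*
$$R_z=I_p-\int_{\mathcal S}\frac{t\,\Omega(dt)}{t-z}\tag{10}$$
*for a positive semidefinite matrix measure $\Omega$ on $\mathbb R$ of total mass $I_p$.*

*Proof.* For $|z|$ larger than a constant, (1) is the fixed point equation of a contraction of the polydisc $\max_a|g_a|\le1/(2\sigma^2)$. The fixed point is analytic in $z$, real for real $z$, and equal to $(g_a(z))_a$ for large $\Im z$. This bounds $\mathcal S$.

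Since $\Im(zg_a)\ge0$, the matrix $zR_z^{-1}$ has imaginary part at least $(\Im z)I_p$. So $-R_z/z$ has norm at most $1/\Im z$ and nonnegative imaginary part. Also $R_{iy}\to I_p$ as $y\to\infty$. Nevanlinna's representation then gives $-R_z/z=\int(t-z)^{-1}\Omega(dt)$ with $\Omega(\mathbb R)=I_p$.

Taking the trace of $R_z=I_p-\sum_ac_ag_aC_aR_z$ and using (1),
$$-\frac{\operatorname{tr}R_z}{pz}=\sum_ac_ag_a(z)-\frac{1-c_0^{-1}}z.$$
Thus $\operatorname{tr}\Omega$, and hence $\Omega$, is carried by $\mathcal S\cup\{0\}$. This yields (10). ∎

The next lemma is a form of [9, Proposition 5], and the method of Gaussian integration by parts is the one used there. We need it only away from the real axis, where the proof is short.

**Lemma 4.** *Let $z=z_n$ be deterministic and remain in a compact subset of $\mathbb C^+$, and let $Q=(W^{\mathsf T}W-z)^{-1}$. Then*
$$U^{\mathsf T}QU=\Delta_z+o(1),\qquad M^{\mathsf T}WQU=o(1),$$
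$$M^{\mathsf T}WQW^{\mathsf T}M=M^{\mathsf T}(I_p-R_z)M+o(1).$$

*Proof.* Let $\zeta=\sqrt z\in\mathbb C^+$, and set
$$\mathcal W=\begin{bmatrix}0&W^{\mathsf T}\\W&0\end{bmatrix},\qquad \mathcal Q=(\mathcal W-\zeta)^{-1}=\begin{bmatrix}\zeta Q&QW^{\mathsf T}\\WQ&\zeta^{-1}(WQW^{\mathsf T}-I_p)\end{bmatrix},$$
$$\bar{\mathcal Q}=\begin{bmatrix}\zeta\operatorname{diag}\{c_0g_{a(i)}(z)\}_{i=1}^n&0\\0&-\zeta^{-1}R_z\end{bmatrix}.$$
We have $\|\mathcal Q\|\le1/\Im\zeta$ and $\|\bar{\mathcal Q}\|\le|\zeta|/\Im z$. By the resolvent identity, $W\mapsto\mathcal Q$ is $(\Im\zeta)^{-2}$-Lipschitz in operator norm. By Lemma 1 with $q=q'=1$, any deterministic linear functional of $\mathcal Q$ of bounded norm is within $o(1)$ of its mean, almost surely and in $L^1$. It therefore suffices to prove that $\mathcal E=\mathbb E\mathcal Q-\bar{\mathcal Q}=o(1)$.

For a deterministic matrix $A$ with the same block structure,
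$$\mathbb E[\mathcal WA\mathcal W]=\Psi(A)+O(\|A\|/p),$$
where $\Psi(A)$ is block diagonal with blocks
$$\operatorname{diag}\Big\{\tfrac1p\operatorname{tr}C_{a(i)}A_{22}\Big\}_{i=1}^n\qquad\text{and}\qquad\frac1p\sum_{i=1}^n(A_{11})_{ii}C_{a(i)}.$$
The error consists of the off-diagonal blocks. For instance, $\mathbb E[WA_{12}W]=p^{-1}\sum_aC_aA_{12}^{\mathsf T}\operatorname{diag}(j_a)$, where $j_a$ is the $a$-th column of $J$. Note that $\|\Psi(A)\|\le\kappa\|A\|$.

Let $\mathcal W'$ be an independent copy of $\mathcal W$. Gaussian integration by parts, followed by concentration of the $2k$ normalized traces that determine $\Psi(\mathcal Q)$, gives
$$I+\zeta\,\mathbb E\mathcal Q=\mathbb E[\mathcal W\mathcal Q]=-\mathbb E[\mathcal W'\mathcal Q\mathcal W'\mathcal Q]=-\Psi(\mathbb E\mathcal Q)\,\mathbb E\mathcal Q+o(1).$$
By (1), $\bar{\mathcal Q}$ also satisfies $I+\zeta\bar{\mathcal Q}=-\Psi(\bar{\mathcal Q})\bar{\mathcal Q}+o(1)$. Subtracting,
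$$\zeta\mathcal E=-\Psi(\mathcal E)\,\mathbb E\mathcal Q-\Psi(\bar{\mathcal Q})\,\mathcal E+o(1).$$
At $z=iy$ this yields $\|\mathcal E\|\le(\kappa/y)\|\mathcal E\|+o(1)$, with $\kappa$ independent of $y$. So $\mathcal E=o(1)$ for every sufficiently large fixed $y$.

For any sequences of unit vectors $u_n,v_n$, the functions $z\mapsto u_n^*\mathcal Ev_n$ are analytic and locally uniformly bounded on $\mathbb C^+$. By Vitali's theorem they tend to zero uniformly on compact sets. Choosing $u_n,v_n$ to attain $\|\mathcal E\|$ at $z_n$ completes the proof. ∎

**Proof of Theorem 2.** By Lemma 3, as $|z|\to\infty$ we have $c_0g_a(z)\sim-1/z$ and $R_z\to I_p$, hence $G_z\to I_k$, all uniformly in $n$. So $\rho$ is bounded. By their integral representations, $\Delta_z$ and $R_z$ are bounded and Lipschitz on the segment from $\rho$ to $\rho+i$, uniformly in $n$.

*Step 1: the null space.* For $x\in\ker G_\rho\subset\mathbb C^k$, set
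$$\theta=\frac{1_k^{\mathsf T}\Delta_\rho x}{1_k^{\mathsf T}\Delta_\rho1_k},\qquad\xi=x-\theta1_k.$$
Then $\Gamma_\rho x=\Delta_\rho\xi$, and
$$\xi+(\beta T+M^{\mathsf T}R_\rho M)\Delta_\rho\xi=-\theta1_k,\qquad1_k^{\mathsf T}\Delta_\rho\xi=0.\tag{11}$$
If $\xi=0$, then $\theta=0$ by (11), and so $x=0$. The vectors $\xi$ therefore form a space of dimension $m$.

*Step 2: approximate eigenvectors.* Fix $\eta\in(0,1)$, take $z=\rho+i\eta$ in Lemma 4, and define
$$v=Q\,(U\xi-W^{\mathsf T}M\Delta_\rho\xi).$$
Write $\approx$ for equality up to an error of norm at most $\kappa\eta\|\xi\|$, almost surely for all large $n$, with $\kappa$ independent of $\eta$ and $\xi$. Lemma 4 and the Lipschitz bounds give
$$U^{\mathsf T}v\approx\Delta_\rho\xi,\qquad M^{\mathsf T}Wv\approx-M^{\mathsf T}(I_p-R_\rho)M\Delta_\rho\xi.\tag{12}$$
By (11) and (12),
$$\begin{aligned}(\mathcal L_0-z)v&=U\xi+W^{\mathsf T}M(U^{\mathsf T}v-\Delta_\rho\xi)+UM^{\mathsf T}Wv+U(M^{\mathsf T}M+\beta T)U^{\mathsf T}v\\&\approx-\theta U1_k.\end{aligned}$$
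Thus $P(\mathcal L_0-z)v\approx0$. Also $1_n^{\mathsf T}v/\sqrt p=1_k^{\mathsf T}U^{\mathsf T}v\approx0$, so $Pv\approx v$. Together these give $(P\mathcal L_0P-z)v\approx0$.

*Step 3: counting.* The definition of $v$ and (12) give
$$U\xi\approx(W^{\mathsf T}W-z+W^{\mathsf T}MU^{\mathsf T})v.$$
Since $U^{\mathsf T}U=\operatorname{diag}\{n_a/p\}$ is bounded below, it follows that $\|\xi\|\le\kappa\|v\|$ once $\eta$ is small enough. The vectors $v$ therefore form a space of dimension $m$. By Step 2, (8) and (9), for large $n$ every $v$ in this space satisfies
$$\|(\mathcal L-\rho)v\|\le\kappa\eta\|v\|,\qquad\Big\|\Big(L'-\frac{f'(0)}{f(0)}\rho-F(\tau)\Big)v\Big\|\le\kappa\eta\|v\|.$$
If $\mathcal L$ had fewer than $m$ eigenvalues within $\kappa\eta$ of $\rho$, some nonzero $v$ would be orthogonal to all their eigenvectors and would violate the first inequality. The same reasoning applies to $L'$. Letting $\eta\to0$ along a sequence proves the theorem. ∎

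## V. CONCLUDING REMARKS

The proof explains the form of the equivalent in Theorem 1. The class means displace the data matrix by a bounded amount in Frobenius norm, which only the linear part of the kernel can detect. Off the diagonal, the nonlinear part contributes only its expectation, and this is the origin of $T$.

Gaussianity enters Section III only through Lemma 1 and a moment bound for a single inner product. The same proof of Theorem 1 thus applies to independent centered $w_i$ with covariances $p^{-1}C_{a(i)}$ whenever these two estimates hold.
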